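# The Price of a Jump: Minimax Limits for Quantile-Based Distributional Measures Using Model Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Given abundant predictions with mean squared error $\epsilon^2$, a mean can be estimated from $n$ labels with mean squared error $\epsilon^2/n$, whatever the distribution. QuEst (Deng et al., 2025) extends such hybrid estimation to quantile-based measures $\int\psi F^{-1}$, with asymptotic guarantees. We determine how well any method can do. For every piecewise Lipschitz weighting function with jumps $|s_1|\ge|s_2|\ge\cdots$, and all large $n$, the minimax risk is within universal constants of
$$\frac{\epsilon^2}{n}\Big(\|\psi\|_\infty^2+\sum_j\frac{s_j^2}{\log(j+1)}\Big).$$
The second term is invisible to semiparametric efficiency theory. For an average over $k$ population segments, the minimax risk exceeds the efficiency bound by a factor of order $k/\log k$. We attain the lower bound with an explicit estimator built from ranks and Laguerre polynomials. Its simplest version is a one-line change to QuEst, and reduces the worst-case risk for CVaR from at least order $\epsilon^2/\sqrt n$ to order $\epsilon^2/n$. Finally, the rate $\epsilon^2/n$ holds for all weights of finite $q$-variation if and only if $q\le2$.

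## 1 Introduction

Model predictions are now routinely used to stretch a small budget of expensive measurements. For means, prediction-powered inference (Angelopoulos et al., 2023a) has a simple guarantee. One averages the predictions over the population and adds the average residual on $n$ labeled points. The resulting error depends only on the accuracy of the predictions, and requires no regularity.

Many questions in economics and model evaluation concern parts of a distribution, such as its worst tail or its middle third. Deng et al. (2025) introduced QuEst for these targets, which are described by a weighting function $\psi$ on quantile levels. Their central limit theorems treat piecewise smooth weights with finitely many jumps. They also give an extension, QuEst-Opt, that reduces variance further, and they ask for a rigorous account of when predictions help.

We answer this question in the minimax sense, for the same kind of weights. Our contributions are as follows.

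- We prove a **lower bound for all estimators** in which every jump of $\psi$ has a price. It can exceed the efficiency bound by an arbitrarily large factor.
- We construct an **estimator that matches it** for each piecewise Lipschitz $\psi$, with no assumption on densities or ties.
- We show that **QuEst is polynomially suboptimal for CVaR**, however its tuning parameter is chosen. The same holds for QuEst-Opt with a fixed number of basis functions and oracle coefficients.
- We locate the **threshold of roughness** beyond which the guarantee for means fails for every estimator.

## 2 Background and Related Work

**Definition 1** (Deng et al., 2025). The quantile-based distributional measure (QBDM) of a CDF $F$ with weighting function $\psi$ is
$$Q_\psi(F)=\int_0^1\psi(p)F^{-1}(p)\,dp .$$

QuEst takes $\psi\ge0$ and $\int\psi=1$. We allow any bounded Borel $\psi$, which also covers contrasts between segments. Interval VaR has $\psi=\mathbf 1_I/|I|$ for an interval $I$, and $\beta$-CVaR is the case $I=[\beta,1]$.

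Optimality theory for hybrid estimation is mostly first-order asymptotic. It includes power tuning (Angelopoulos et al., 2023b) and semiparametric efficiency (Robins et al., 1994; Ji et al., 2025; Xu et al., 2025). Zou et al. (2026) treat all regular asymptotically linear estimators, and so identify the best asymptotic correction of a QBDM at a regular distribution. Hirata et al. (2026) give efficient inference for CDF contrasts. Minimax results exist for means (Cowen-Breen et al., 2026) and U-statistics (Kim et al., 2024). These results do not detect a dependence on the number of jumps.

A single CVaR can also be estimated by correcting its variational objective and then minimizing, as in multilevel Monte Carlo (Krumscheid and Nobile, 2018). We do not claim that attaining $\epsilon^2/n$ in that case is new. Adding such estimators over $k$ unit jumps guarantees only $k^2\epsilon^2/n$.

Our lower bound uses the moment-matching priors of Lepski et al. (1999) and Cai and Low (2011). Rates of the form $k/(n\log k)$ are familiar from estimating $L_1$ distances on large alphabets (Valiant and Valiant, 2011; Jiao et al., 2018). Our bias reduction is related to data amplification, where Bessel functions also appear (Orlitsky et al., 2016; Hao et al., 2018). Those functionals are sums over separate symbols. Here a continuum of thresholds shares the same observations, and their combined error must be controlled by $\epsilon$ alone. We also borrow quantile matching (e.g., Athey and Imbens, 2006) and the use of $q$-variation for statistical functionals (Dudley, 1992).

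## 3 Minimax Risk for Quantile-Based Distributional Measures

### 3.1 Setup

Write $Z=M(X,Y)$ for the observed metric and $W=M(X,\tilde Y)$ for its imputed value. Their CDFs are $F$ and $\tilde F$. For $\epsilon>0$, let $\mathcal P_\epsilon$ contain all joint laws with $\mathbb E|W|<\infty$ and $\mathbb E(Z-W)^2\le\epsilon^2$.

An estimator sees $n$ i.i.d. pairs $(Z_i,W_i)$, knows $\tilde F$, and may be randomized. Knowing $\tilde F$ amounts to having unlimited imputed data, and Section 3.4 removes this assumption. We study
$$R_n(\psi)=\inf_{\hat Q}\ \sup_{\mathcal P_\epsilon}\ \mathbb E\big(\hat Q-Q_\psi(F)\big)^2 .$$
Since $X$ may equal $W$, lower bounds on $R_n$ also apply to methods that use the inputs and any amount of unlabeled data.

The $q$-variation $V_q(\psi)$ is the supremum of $(\sum_i|\psi(t_i)-\psi(t_{i-1})|^q)^{1/q}$ over finite increasing sequences in $[0,1]$. The letters $c,C$ denote universal positive constants, and $\asymp$ means equality up to such constants. Proofs are in Appendix A.

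### 3.2 Main Results

Call $\psi$ *piecewise Lipschitz* if it is right-continuous, has finitely many jumps, all in $(0,1)$, and is Lipschitz on each of the intervals they delimit. Order the signed jumps so that $|s_1|\ge\dots\ge|s_k|$, and set
$$\Lambda(\psi)=\sum_{j=1}^k\frac{s_j^2}{\log(j+1)} .$$

**Theorem 1.** For every piecewise Lipschitz $\psi$ there is $n_0(\psi)$ such that, for all $n\ge n_0(\psi)$ and $\epsilon>0$,
$$R_n(\psi)\asymp\frac{\epsilon^2}{n}\big(\|\psi\|_\infty^2+\Lambda(\psi)\big).$$

For population segments we can give explicit sample sizes. Cut $[0,1]$ into $2k$ equal intervals, and let $\psi^{[k]}$ alternate between $0$ and $2$ on them. This QBDM is the average over $k$ separated segments.

**Theorem 2.**

(a) For CVaR or Interval VaR on an interval of length $\gamma$, and all $n$,
$$R_n\asymp\epsilon^2\min\Big\{\frac1\gamma,\frac1{n\gamma^2}\Big\}.$$

(b) Whenever $k\log(k+1)\le n$,
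$$R_n(\psi^{[k]})\asymp\frac{\epsilon^2\,k}{n\log(k+1)} .$$
The lower bound holds even for scores in $[0,1]$, provided $\epsilon\le1/(2k)$.

To compare with efficiency theory, recall that the influence function of a QBDM is $\phi(z)=\int^z\psi(F(x))\,dx$, up to a constant. It is $\|\psi\|_\infty$-Lipschitz, so the efficiency bound satisfies
$$\tfrac1n\,\mathbb E\operatorname{Var}(\phi(Z)\mid W)\le\|\psi\|_\infty^2\epsilon^2/n .$$
For $\psi^{[k]}$ this is at most $4\epsilon^2/n$, for every $k$. The gap in Theorem 2(b) therefore persists as $n\to\infty$.

Assuming that $Z$ and $W$ have smooth positive densities does not close the gap. An estimator can add the same arbitrarily small Gaussian noise to both scores, so this assumption leaves $R_n$ unchanged.

### 3.3 Methods

Let $U$ be the population rank of the prediction: given the data, $U$ is uniform on $[\tilde F(W-),\tilde F(W)]$. Then $U$ is uniform on $[0,1]$ and $W=\tilde F^{-1}(U)$. Sort the $U_i$, the $Z_i$ and the $W_i$ separately. Our basic estimator is
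$$\hat Q_0=Q_\psi(\tilde F)+\frac1n\sum_{i=1}^n\psi(U_{(i)})\big(Z_{(i)}-W_{(i)}\big).\tag{1}$$
QuEst with $\lambda=1$ has the same form, with $\psi(U_{(i)})$ replaced by the average of $\psi$ over $[\frac{i-1}n,\frac in]$. The only change is to use the rank in the population in place of the rank in the labeled sample.

To gain the logarithm, we isolate the source of bias. Define two misranking probabilities,
$$a(u,x)=\mathbb P(U\le u,\ Z>x),\qquad b(u,x)=\mathbb P(U>u,\ Z\le x),$$
and let $A(u,x)$ and $B(u,x)$ be the corresponding sample counts. For right-continuous $g$ of bounded variation with $g(0)=g(1)=0$, write $\langle\psi,g\rangle=-\int\psi(u)\,dg(u)$. Then
$$Q_\psi(F)=Q_\psi(\tilde F)+\mathbb E[\psi(U)(Z-W)]+\int\big\langle\psi,\min\{a(\cdot,x),b(\cdot,x)\}\big\rangle\,dx .\tag{2}$$
All the difficulty lies in the nonsmooth minimum.

Let $L_i$ be the Laguerre polynomials, which are orthonormal for $e^{-t}dt$ on $[0,\infty)$. Fix a smooth function $w$ supported in $[-1,1]$ with $w(0)=1$. Put $w_0(t)=e^{-t}$, and $w_K(t)=w(t/K)$ for $K\ge1$. Define
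$$T_K(A,B)=\sum_{i=0}^{A-1}\sum_{j=0}^{B-1}\int_0^\infty L_i(t)L_j(t)\,w_K(t)\,dt$$
and
$$\hat Q_K=Q_\psi(\tilde F)+\frac1n\sum_{i=1}^n\psi(U_i)(Z_i-W_i)+\frac{H_n}n,\qquad H_n=\int\big\langle\psi,T_K(A(\cdot,x),B(\cdot,x))\big\rangle\,dx .\tag{3}$$
The integral defining $H_n$ is a finite sum. Orthonormality gives $T_0(A,B)=\min(A,B)$, and for $K=0$ formula (3) reduces to (1).

**Theorem 3.** For every bounded $\psi$, every $n$, every law in $\mathcal P_\epsilon$ and every $K\in\{0\}\cup[1,\infty)$,
$$\Big(\mathbb E\big(\hat Q_K-Q_\psi(F)\big)^2\Big)^{1/2}\le\frac{C\epsilon}{\sqrt n}\Big(e^{2K}\|\psi\|_\infty+\frac{V_2(\psi)}{\sqrt{K+1}}\Big).$$

The proof is geometric. Up to a factor $\pi$, $\min(a,b)$ is the area shared by concentric discs of radii $\sqrt a$ and $\sqrt b$. Under Poisson sampling, $T_K/n$ is unbiased for an average of the areas obtained by shifting one disc a distance of order $(n(K+1))^{-1/2}$. For Theorem 1, we treat the $j$-th largest jump with $K\asymp\log(j+1)$.

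### 3.4 A Finite Pool of Imputed Data

None of our estimators uses $\epsilon$. The following reduction therefore applies to all of them.

**Proposition 4.** Suppose an estimator that knows $\tilde F$ has risk at most $r\,\mathbb E(Z-W)^2$ under every law. Then there is an estimator $\hat Q'$, using only $n$ labeled pairs and $N\ge0$ further predictions, with
$$\mathbb E\big(\hat Q'-Q_\psi(F_{n+N})\big)^2\le r\,\mathbb E(Z-W)^2 .$$
Here $F_{n+N}$ is the empirical CDF that labeling all $n+N$ points would produce.

For scores in $[0,1]$, we have $|Q_\psi(F_{n+N})-Q_\psi(F)|\le\|\psi\|_\infty\int|F_{n+N}-F|$. Its mean square is at most $\|\psi\|_\infty^2/(4(n+N))$. Thus $N\ge n/\epsilon^2$ predictions suffice for the rates in Theorems 1 and 2(b).

## 4 Comparison with QuEst

Let $F_n$ and $\tilde F_n$ be the empirical CDFs of the labeled sample. With unlimited imputed data, QuEst and QuEst-Opt have the form
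$$Q_\psi(F_n)+Q_{\tilde\psi}(\tilde F)-Q_{\tilde\psi}(\tilde F_n).$$
QuEst uses $\tilde\psi=\lambda\psi$. QuEst-Opt takes $\tilde\psi$ in the span of $d$ basis functions. Both can fail to benefit from nearly perfect binary predictions.

**Proposition 5.** Fix $\beta\in(0,1)$ and $d\ge1$, and let the target be $\beta$-CVaR. There are $c_\beta,c_{\beta,d}>0$ such that the following hold for all large $n$.

(a) For each $\eta\in[n^{-1/2},\beta]$, there are scores in $\{0,1\}$ with $\mathbb E(Z-W)^2=\eta$ on which QuEst has risk at least $c_\beta/n$. This holds for every data-dependent choice of $\lambda$.

(b) For any $d$ integrable basis functions, there are scores in $\{0,1\}$ with $\mathbb E(Z-W)^2\le(d+1)n^{-1/2}$ on which every nonrandom $\tilde\psi$ in their span gives risk at least $c_{\beta,d}/n$.

After rescaling the scores, both worst-case risks over $\mathcal P_\epsilon$ are at least of order $\epsilon^2/\sqrt n$. By Theorem 3, estimator (1) has risk of order at most $\epsilon^2/n$. QuEst thus needs at least on the order of $n^2$ labels to match the guarantee that (1) gives with $n$.

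These examples place a gap in the distribution at or near level $\beta$. This is the irregularity that Stigler (1973) found for trimmed means, so there is no conflict with central limit theorems at a fixed regular law.

## 5 Extension: Rough Weighting Functions

Theorem 3 also applies to weights with infinitely many jumps or oscillations. The exponent $2$ in it cannot be increased.

**Theorem 6.** Let $R_{n,q}$ be the supremum of $R_n(\psi)$ over $\|\psi\|_\infty\le1$ and $V_q(\psi)\le1$. Then $R_{n,q}\asymp\epsilon^2/n$ for $1\le q\le2$. For $q>2$,
$$\frac{c\,\epsilon^2\,n^{-2/q}}{\log^2(n+1)}\le R_{n,q}\le C\epsilon^2n^{-2/q}.$$
Every $\frac12$-Hölder weight has $R_n(\psi)=O(1/n)$. For each $0<s<\frac12$, there is an $s$-Hölder weight with $\psi\ge0$, $\int\psi=1$ and $\limsup_n nR_n(\psi)=\infty$.

## 6 Conclusion

The worst-case value of accurate predictions for a piecewise Lipschitz QBDM is determined by the height and the jumps of its weighting function. Estimator (1) is rate-optimal for CVaR and Interval VaR. With many jumps, the Laguerre correction gains a logarithm over the bound for (1), and no method can gain more.

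We have not optimized constants or determined the logarithmic factor in Theorem 6. Our results concern point estimation with bounded weights, so they exclude VaR. Their practical effect on benchmark data remains to be tested.

## Appendix A: Additional Theory Results

### A.1 Preliminaries

The quantile coupling minimizes squared distance, so $|Q_\psi(F)-Q_\psi(\tilde F)|\le\epsilon\|\psi\|_2$. Estimators can be added and scaled. Hence
$$R_n^{1/2}\text{ is a seminorm in }\psi,\qquad R_n(\psi)^{1/2}\le\epsilon\|\psi\|_2.\tag{4}$$

We have $|\langle\psi,g\rangle|\le\|\psi\|_\infty V_1(g)$. If $g$ vanishes outside a closed interval $I$, then $\int dg=0$ lets us replace $\|\psi\|_\infty$ by $\operatorname{osc}(\psi;I)$, the oscillation of $\psi$ on $I\cap[0,1]$.

As functions of $u$, $a$ increases, $b$ decreases, and $a-b=u-F(x)$.

**Proof of (2).** The minimum equals $a$ for $u\le F(x)$ and $b$ afterwards. Therefore
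$$\langle\psi,\min(a,b)\rangle=\mathbb E\big[\psi(U)\big(\mathbf 1\{U>F(x)\}-\mathbf 1\{Z>x\}\big)\big].$$
Integrating in $x$ gives $\mathbb E[\psi(U)(F^{-1}(U)-Z)]$, which proves (2). The same calculation with counts gives $H_n=\sum\psi(U_{(i)})Z_{(i)}-\sum\psi(U_i)Z_i$ for $K=0$. So (3) reduces to (1). ∎

The next lemma connects misranking to prediction error.

**Lemma 7.** For $x<y$, put $m(x,y)=\sup_u\min\{a(u,y),b(u,x)\}$. Define $m_n$ in the same way from $A$ and $B$. Then
$$\iint_{x<y}m\le\mathbb E(Z-W)^2,\qquad \iint_{x<y}m_n\le\sum_i(Z_i-W_i)^2 .$$

*Proof.* Let $t=(x+y)/2$. If $\tilde F^{-1}(u)\le t$, then $a(u,y)\le\mathbb P(W\le t,Z>y)$. Otherwise $b(u,x)\le\mathbb P(W>t,Z\le x)$. So $m$ is at most the sum of these two probabilities.

For fixed $(Z,W)$, the pairs $x<y$ satisfying the first event have area $(Z-W)_+^2$. Those satisfying the second have area $(W-Z)_+^2$. Integrate. The proof for counts is identical. ∎

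### A.2 The Laguerre Kernels

We use the following standard facts (Szegő, 1975): $|L_i(t)|\le e^{t/2}$ for $t\ge0$, and
$$\sum_iL_i(t)\frac{a^i}{i!}=e^aJ_0(2\sqrt{at}),\qquad\sum_iL_i(t)y^i=\frac{e^{-ty/(1-y)}}{1-y},\qquad\int_0^\infty e^{-st}L_j(t)\,dt=\frac{(s-1)^j}{s^{j+1}}.$$
Here $|y|<1$ and $\operatorname{Re}s>0$. The Bessel function $J_0(r)$ is the average of $e^{ir\cos\theta}$ over the circle.

Let $D_a\subset\mathbb R^2$ be the centered disc of radius $\sqrt a$. Define
$$f_\delta(a,b)=\pi^{-1}\operatorname{area}\big(D_a\cap(D_b+z)\big),\qquad|z|^2=\delta .$$
Let $\kappa_K$ be the radial Schwartz function on $\mathbb R^2$ with Fourier transform $w_K(|\omega|^2/4)$. Then $\int\kappa_K=1$, and $\kappa_K(z)=K\kappa_1(\sqrt Kz)$ for $K\ge1$. Thus
$$\int|z|^r|\kappa_K(z)|\,dz\le C(K+1)^{-r/2},\qquad r=0,1,2.\tag{5}$$

**Lemma 8.** If $A$ and $B$ are independent Poisson variables with means $a$ and $b$, then
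$$\mathbb ET_K(A,B)=\int f_{|z|^2}(a,b)\,\kappa_K(z)\,dz .$$

*Proof.* Both sides vanish when $ab=0$, so it suffices to compare mixed derivatives. Orthonormality gives $\int_0^\infty|L_iL_jw_K|\le Ce^K$, which justifies the interchanges below.

Differentiating in a Poisson mean takes a forward difference. So $\partial_a\partial_b$ of the left side is
$$\mathbb E\int_0^\infty L_AL_Bw_K=\int_0^\infty J_0(2\sqrt{at})J_0(2\sqrt{bt})\,w_K(t)\,dt .$$
The right side equals $\pi^{-1}\int_{D_a}\int_{D_b}\kappa_K(y-y')\,dy'dy$. Its mixed derivative is $\pi$ times the average of $\kappa_K(y-y')$ over the two boundary circles. By Fourier inversion this is
$$\frac1{4\pi}\int_{\mathbb R^2}J_0(|\omega|\sqrt a)J_0(|\omega|\sqrt b)\,w_K(|\omega|^2/4)\,d\omega .$$
Substitute $t=|\omega|^2/4$. ∎

**Lemma 9.** Let $S(A,B)=T_K(A+1,B)-T_K(A,B)$. Consider a path in $\mathbb Z_{\ge0}^2$ that starts at $(A_0,B_0)$ and takes steps $(1,0)$ or $(0,-1)$. The total variation of $S$ along it is at most
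$$\Gamma\min\Big\{1,\frac{B_0^2}{(A_0+1)^2}\Big\},\qquad\Gamma=Ce^{2K}.$$

*Proof.* For $K=0$ we have $S=\mathbf 1\{A<B\}$, and the claim is immediate. Let $K\ge1$. We first show that one step from $(A,B)$, with $B\ge1$, changes $S$ by at most
$$Ce^{2K}\frac{B}{(\sqrt B+|A-B|)^3}.\tag{6}$$

*Reduction to exponentials.* Fourier inversion of $e^{2t}w(t/K)$ gives $w_K(t)=\int e^{-(2+i\theta)t}\nu(\theta)\,d\theta$. Integration by parts shows that $\int(1+|\theta|)^r|\nu|\le C_re^{2K}$ for every $r$. By linearity, it suffices to prove (6) for the weight $e^{-(1+\tau)t}$, where $\tau=1+i\theta$, with $Ce^{2K}$ replaced by $C|\tau|^C$. In this proof, $\lesssim$ hides such a factor.

*Generating functions.* Put
$$s=\tau+\frac1{1-y},\qquad p=1+\tau(1-y),\qquad\zeta=1-\frac1s=1-\frac{1-y}p .$$
The Laguerre identities give $\sum_Ay^A\int_0^\infty L_AL_je^{-(1+\tau)t}dt=\zeta^j/p$. Summing over $j<B$ gives $\sum_AS(A,B)y^A=(1-\zeta^B)/(1-y)$. With $[y^A]$ denoting a coefficient,
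$$S(A,B)-S(A,B-1)=[y^A]\frac{\zeta^{B-1}}p,\qquad S(A+1,B)-S(A,B)=-[y^{A+1}]\zeta^B .$$

On $|y|\le1$ we have $|p|\ge|1+\tau|-|\tau|\ge1/|\tau|$. We may therefore extract coefficients on the circle $y=e^{i\varphi}$. Let $\chi(\varphi)=e^{-i\varphi}\zeta(e^{i\varphi})$. Both differences have the form
$$\frac1{2\pi}\int_{-\pi}^{\pi}g(\varphi)\chi(\varphi)^{B-1}e^{-i(A-B)\varphi}\,d\varphi,\tag{7}$$
with $g=e^{-i\varphi}/p$ or $g=-e^{-i\varphi}\chi$.

The functions $g,\chi$ and their first three derivatives are $\lesssim1$. Since $\zeta(1)=\zeta'(1)=1$, we have $\chi'(0)=0$ and $|\chi'|\lesssim|\varphi|$. For $0<|\varphi|\le\pi$, we have $\operatorname{Re}s=3/2$ and $|s|\le5|\tau|/|\varphi|$, so
$$|\chi|=(1-2/|s|^2)^{1/2}\le e^{-\varphi^2/(25|\tau|^2)} .$$
Thus (7) is $\lesssim B^{-1/2}$ in absolute value. Also,
$$\big|(g\chi^{B-1})'''\big|\lesssim\big(B+B^2|\varphi|+B^3|\varphi|^3\big)e^{-B\varphi^2/(25|\tau|^2)},$$
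whose integral is $\lesssim B$. Three integrations by parts show that (7) is $\lesssim B/|A-B|^3$. The two bounds together give (6).

*Summation.* Steps taken at $B=0$ contribute nothing, since $S(A,0)=0$. So assume $B_0\ge1$. The difference $d=A-B$ increases by one at each step.

Among points of the path with $B\ge1$, let $(A^*,B^*)$ minimize $|d|$. Every other such point has $|B-B^*|\le|d|$. The sum of the fractions in (6) is therefore at most
$$\sum_{d\in\mathbb Z}\frac{B^*+|d|}{\max(\sqrt{B^*},|d|)^3}\le C .$$
This suffices if $A_0<2B_0$. Otherwise the sum is at most $\sum_{d\ge A_0/2}B_0/d^3\le CB_0^2/(A_0+1)^2$. ∎

### A.3 Bounding the Bias

Let $h(x)=a(F(x),x)=b(F(x),x)$, which is the maximum over $u$ of $\min(a,b)$. Directly from the definition, $|h(x)-h(y)|\le|F(x)-F(y)|$. So $h=\bar h\circ F$ for a 1-Lipschitz function $\bar h:\mathbb R\to[0,1]$.

Let $I_x\subset[0,1]$ be the open interval with center $F(x)$ and length $h(x)/2$. For Borel $E\subset\mathbb R$, define
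$$\ell_E(u)=\int_E\mathbf 1\{u\in I_x\}\,dx,\qquad e_{\delta,x}(u)=f_\delta\big(a(u,x),b(u,x)\big)-\min\{a(u,x),b(u,x)\}.$$

**Lemma 10.** We have $\|\ell_{\mathbb R}\|_2^2\le2\epsilon^2$ and $\int h\le3\epsilon$. For all $\delta>0$,
$$\int_E|\langle\psi,e_{\delta,x}\rangle|\,dx\le C\sqrt\delta\,V_2(\psi)\,\|\ell_E\|_2 .\tag{8}$$
If $\psi$ is $L$-Lipschitz, the left side is also at most $CL\delta\epsilon$.

*Proof.* Suppose $x<y$ and $I_x$ meets $I_y$. With $h^*=\max\{h(x),h(y)\}$, we have $F(y)-F(x)\le h^*/2$. Taking $u=F(x)$ and $u=F(y)$ in the definition of $m$ gives
$$m(x,y)\ge h^*-\big(F(y)-F(x)\big)\ge h^*/2\ge|I_x\cap I_y| .$$
By Lemma 7, $\|\ell_{\mathbb R}\|_2^2=2\iint_{x<y}|I_x\cap I_y|\le2\epsilon^2$. Hence $\int h=2\int_0^1\ell_{\mathbb R}\le3\epsilon$.

*One threshold.* Fix $x$. If $|\sqrt a-\sqrt b|\ge\sqrt\delta$, one disc contains the other, so $e_{\delta,x}=0$. Since $\min(a,b)\le h$ and $a-b=u-F(x)$, the function $e_{\delta,x}$ is supported within distance
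$$\rho=2\sqrt{h\delta}+\delta\le3\max\{\sqrt{h\delta},\delta\}$$
of $F(x)$.

Both $f_\delta$ and $\min$ are nondecreasing and 1-Lipschitz in each argument, so their difference is 1-Lipschitz in each argument. The absolute increments of $a$ and $b$ add up to that of $u$. Hence $e_{\delta,x}$ is 1-Lipschitz and $V_1(e_{\delta,x})\le2\rho$.

Next, a point of the plane lies in $D_a\cap(D_b+z)$ for an interval of values of $u$. That interval is empty unless the point lies in $D_h\cup(D_h+z)$. So $u\mapsto f_\delta(a,b)$ has variation at most $4h$, while $\min(a,b)$ has variation $2h$. Altogether,
$$V_1(e_{\delta,x})\le6\min\{h,\sqrt{h\delta}\}.\tag{9}$$
For Lipschitz $\psi$ it follows that $|\langle\psi,e_{\delta,x}\rangle|\le2L\rho V_1(e_{\delta,x})\le36L\delta h$. This proves the last claim.

*Summing over thresholds.* Let $r=\bar h/4+5\delta$. This function is $\frac14$-Lipschitz, and $\rho\le r(F(x))$. Put $\Phi(v)=\int_0^vdt/r(t)$. For $j\in\mathbb Z$, set
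$$G_j=\Phi^{-1}[j,j+1),\qquad G_j^*=\Phi^{-1}[j-2,j+3].$$

If $|u-v|\le r(v)$, then $|\Phi(u)-\Phi(v)|\le4/3$. So when $F(x)\in G_j$, both $I_x$ and the support of $e_{\delta,x}$ lie in $G_j^*$. Moreover, $\log r\circ\Phi^{-1}$ is $\frac14$-Lipschitz, so
$$|G_j^*|\le5e^{3/4}r(F(x))\le64\max\{h(x),\delta\}.$$
Then (9) gives $V_1(e_{\delta,x})\le48\,h(x)(\delta/|G_j^*|)^{1/2}$. Finally,
$$\int_{E\cap\{F\in G_j\}}h\le2\int_{G_j^*}\ell_E\le2|G_j^*|^{1/2}\|\ell_E\|_{L^2(G_j^*)} .$$
The left side of (8) is thus at most $96\sqrt\delta\sum_j\operatorname{osc}(\psi;G_j^*)\|\ell_E\|_{L^2(G_j^*)}$. The $G_j^*$ split into five families of intervals with disjoint interiors, so Cauchy–Schwarz gives (8). ∎

### A.4 Bounding the Fluctuation

Define
$$\mathsf b_K(\psi)=\int\kappa_K(z)\int\langle\psi,e_{|z|^2/n,\,x}\rangle\,dx\,dz .$$
This is linear in $\psi$. It converges absolutely by (9) and $\int h\le3\epsilon$.

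**Lemma 11.** For every bounded $\psi$,
$$\big\|\hat Q_K-Q_\psi(F)-\mathsf b_K(\psi)\big\|_{L^2(\mathbb P)}\le Ce^{2K}\|\psi\|_\infty\,\epsilon/\sqrt n .$$

*Proof.* Let $g_{i,x}(u)$ be the amount by which $T_K(A(u,x),B(u,x))$ decreases when observation $i$ is deleted. Put $\mathcal D_i=\int V_1(g_{i,x})\,dx$. We claim that almost surely
$$\sum_i\mathcal D_i^2\le64\Gamma^2\sum_i(Z_i-W_i)^2.\tag{10}$$

For $x<Z_i$, we have $g_{i,x}(u)=\mathbf 1\{u\ge U_i\}S(A(u,x)-1,B(u,x))$. The ranks are distinct, so the arguments of $S$ follow a path as in Lemma 9. The path ends with $B=0$, where $S=0$. Counting also the initial jump at $U_i$, we get
$$V_1(g_{i,x})\le2\Gamma\omega_i(x),\qquad\omega_i(x)=\min\Big\{1,\frac{B(U_i,x)^2}{A(U_i,x)^2}\Big\}.$$

Fix $x<y$ and list the observations with $Z_i>y$ in increasing order of $U_i$. The $r$-th has $A(U_i,x)\ge A(U_i,y)=r$. If $r>m_n(x,y)$, it also has $B(U_i,x)\le m_n(x,y)$. Hence
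$$\sum_{i:Z_i>y}\omega_i(x)\le m_n+\sum_{r>m_n}m_n^2/r^2\le2m_n .$$
Using $\omega_i\le1$ and Lemma 7,
$$\sum_i\Big(\int_{x<Z_i}\omega_i\Big)^2\le2\iint_{x<y}\sum_{i:Z_i>y}\omega_i(x)\le4\sum_i(Z_i-W_i)^2 .$$
The range $x>Z_i$ obeys the same bound. Indeed, the reflection $(U,Z,W)\mapsto(1-U,-Z,-W)$ exchanges $A$ and $B$, and $T_K$ is symmetric. This proves (10).

By exchangeability, $\mathbb E\mathcal D_i^2\le64\Gamma^2\epsilon^2$ at every sample size. Along an infinite i.i.d. sequence, with $H_0=0$, we therefore have
$$\|H_l-H_{l-1}\|_{L^2(\mathbb P)}\le8\Gamma\|\psi\|_\infty\epsilon\qquad\text{for all }l\ge1.$$
The Efron–Stein inequality bounds the variance by the sum of the mean squared deletion differences. So $\operatorname{Var}H_n\le64\Gamma^2\|\psi\|_\infty^2n\epsilon^2$. For an independent $n'\sim\mathrm{Poisson}(n)$, we also get
$$|\mathbb EH_n-\mathbb EH_{n'}|\le8\Gamma\|\psi\|_\infty\epsilon\,\mathbb E|n'-n|\le8\Gamma\|\psi\|_\infty\epsilon\sqrt n .$$

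With $n'$ observations, $A$ and $B$ are independent Poisson variables with means $na$ and $nb$. Deleting observations one at a time shows that $\int V_1(T_K(A,B))\,dx$ has finite mean, so Fubini's theorem applies. Lemma 8 and the scaling $f_\delta(na,nb)=nf_{\delta/n}(a,b)$ give
$$\mathbb EH_{n'}/n=\int\langle\psi,\min(a,b)\rangle\,dx+\mathsf b_K(\psi).$$
Now compare (2) with (3). The middle term of (3) is unbiased for that of (2), with variance at most $\|\psi\|_\infty^2\epsilon^2/n$. ∎

**Proof of Theorem 3.** By (5) and (8), $|\mathsf b_K(\psi)|\le C\epsilon V_2(\psi)/\sqrt{n(K+1)}$. Apply Lemma 11. ∎

### A.5 Lower Bounds

Take disjoint intervals, called cells, of length $\gamma$ and with centers $u_j$. Their endpoints cut $[0,1]$ into finitely many pieces. Let $W$ be a nondecreasing function of a uniform variable, with a distinct constant value on each piece.

On cell $j$, set $Z=W+\Delta_j$ with probability $(1+t_j)/2$. In all other cases set $Z=W$. Choose $\Delta_j\ge0$ with $\gamma\sum\Delta_j^2=\epsilon^2$, and let the next value of $W$ after cell $j$ be more than $\Delta_j$ higher.

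For all $t_j\in[-1,1]$, these laws lie in $\mathcal P_\epsilon$ and share the same $\tilde F$. They satisfy
$$Q_\psi(F)=Q_\psi(\tilde F)+\sum_j\Delta_j\int_{u_j-\gamma t_j/2}^{u_j+\gamma/2}\psi .\tag{11}$$
The scores can be placed in any interval longer than $\sum\Delta_j$.

We use Le Cam's inequality in the following form. If $\mathrm{TV}(P_0,P_1)\le\frac12$, then every statistic $T$ and all numbers $\mu_0,\mu_1$ satisfy
$$\max_i\mathbb E_i(T-\mu_i)^2\ge(\mu_1-\mu_0)^2/8.\tag{12}$$

**Lemma 12.** If $\psi$ has constant sign and $|\psi|\ge\alpha$ on an interval of length $\gamma$, then $R_n(\psi)\ge c\,\epsilon^2\alpha^2\min\{\gamma,1/n\}$.

*Proof.* Use this interval as the only cell. Compare $t=0$ with $t=r=\min\{1,(4n\gamma)^{-1/2}\}$. The $\chi^2$ divergence between the samples is $(1+\gamma r^2)^n-1\le1$, so $\mathrm{TV}\le\frac12$. By (11), the targets differ by at least $\epsilon\alpha r\sqrt\gamma/2$. Apply (12). ∎

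The ordering of the jumps implies
$$s_j^2\le\Lambda\log(j+1)/j.\tag{13}$$

**Lemma 13.** Let $\psi$ have jumps $s_j$ at $u_j$, for $1\le j\le k$, and be $L$-Lipschitz on its pieces. Put $d_j=\lceil\log(j+1)\rceil$. Suppose the intervals $(u_j-\gamma/2,u_j+\gamma/2)$ are disjoint subsets of $[0,1]$, and $150n\gamma\ge d_k$. Then
$$c\,\epsilon\sqrt{\Lambda/n}\le R_n(\psi)^{1/2}+\epsilon\|\psi\|_\infty/\sqrt n+L\epsilon d_k/n .$$

*Proof.* Let $j_0$ be a universal constant chosen below. If the terms with $j<j_0$ contribute at least half of $\Lambda$, then $\Lambda\le C\|\psi\|_\infty^2$ and we are done. Otherwise use the cells with $j\ge j_0$, and set
$$r_j^2=\frac{d_j}{150n\gamma}\le1,\qquad\sigma^2=\sum_{j\ge j_0}\frac{s_j^2}{150nd_j}\ge\frac{\Lambda}{900n},\qquad\Delta_j=\frac{\epsilon|s_j|r_j}{d_j\sigma}.$$

*Removing the linear part.* For $|t_j|\le r_j$, (11) becomes
$$Q_\psi(F)=\text{const}+\mathbb E[g(W)(Z-W)]-G(t)+\text{err},\qquad G(t)=\frac\gamma2\sum_j\Delta_js_j(t_j)_+ .$$
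Here $g$ equals $\psi(u_j)$ on cell $j$ and zero elsewhere. The error satisfies $|\text{err}|\le L\sum_j\Delta_j\gamma^2r_j^2\le L\epsilon d_k/n$.

A sample mean estimates the linear term with root mean squared error at most $\epsilon\|\psi\|_\infty/\sqrt n$. It remains to show that every estimator of $G(t)$ has worst-case risk at least $c\epsilon^2\sigma^2$.

*The priors.* For every $d\ge1$, there are two probability measures on $[-1,1]$ whose moments agree through order $d$ and whose expectations of $t_+$ differ by at least $c_0/d$, with $c_0$ universal. This follows from Lemma 1 of Cai and Low (2011) and Bernstein's theorem that the best degree-$d$ uniform approximation of $|t|$ has error of order $1/d$.

Scale the pair for $d_j$ by $r_j$, and order it according to the sign of $s_j$. Taking products gives two priors on $t$. The two prior means $\mu_0,\mu_1$ of $G$ differ by at least $c_0\epsilon\sigma/2$. By (13), the variance of $G$ under either prior is at most
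$$\sum_j\gamma^2\Delta_j^2s_j^2r_j^2\le\epsilon^2\max_{j\ge j_0}\frac{s_j^2d_j}{150n}\le\frac{\epsilon^2\Lambda}{50n}\sup_{j\ge j_0}\frac{\log^2(j+1)}j .$$
Choose $j_0$ so that this is at most $(\mu_1-\mu_0)^2/32$.

*The mixtures are close.* The $W_i$ have the same law under both priors. Given them, each mixture is a product over cells. If cell $j$ contains $n_j$ observations, encode their labels by signs $x_1,\dots,x_{n_j}$. Their density relative to uniform signs is $\prod_i(1+t_jx_i)$.

Products of distinct signs are orthonormal, and the prior moments agree through order $d_j$. So the conditional total variation distance in this cell is at most
$$\Big(\sum_{l>d_j}\binom{n_j}l r_j^{2l}\Big)^{1/2}.$$
For $l>d_j$,
$$\mathbb E\binom{n_j}lr_j^{2l}\le\frac{(d_j/150)^l}{l!}\le e^{-4l}.$$
By Jensen's inequality, the distance between the full mixtures is at most $\sum_j\sqrt2\,e^{-2}(j+1)^{-2}<\frac12$.

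Suppose an estimator of $G$ has worst-case risk $R$. Under prior $i$, its mean squared distance from $\mu_i$ is at most $2R+(\mu_1-\mu_0)^2/16$. Then (12) gives $R\ge(\mu_1-\mu_0)^2/32$. ∎

### A.6 Proofs of Theorems 1, 2 and 6

**Proof of Theorem 1.** Assume $\psi\ne0$. On some interval, $\psi$ has constant sign and $|\psi|\ge\|\psi\|_\infty/2$. For large $n$, Lemma 12 then gives $R_n\ge c\epsilon^2\|\psi\|_\infty^2/n$. Together with Lemma 13, this proves the lower bound.

For the upper bound, choose $\eta>0$ so that the intervals $[u_j-2\eta,u_j+2\eta]$ are disjoint and lie in $(0,1)$. Put
$$\psi_j(u)=s_j\Big(1-\frac{u-u_j}\eta\Big)\mathbf 1\{u_j\le u\le u_j+\eta\},\qquad\psi_0=\psi-\sum_{j\ge1}\psi_j .$$
Then $\psi_0$ is Lipschitz and $\|\psi_0\|_\infty\le3\|\psi\|_\infty$. Use (3) with $K_0=0$ for $\psi_0$. For $2^l\le j<2^{l+1}$, use it with $K_j=1+l/8$ for $\psi_j$. Add the estimates.

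Since (3) is linear in $\psi$, we may apply Lemma 11 to each dyadic group as a whole. The $\psi_j$, $j\ge1$, have disjoint supports. By (13), the total fluctuation is therefore at most
$$\frac{C\epsilon}{\sqrt n}\Big(\|\psi\|_\infty+\sum_{l\ge0}e^{l/4}\sqrt{\Lambda(l+1)2^{-l}}\Big)\le\frac{C\epsilon}{\sqrt n}\big(\|\psi\|_\infty+\sqrt\Lambda\big).$$

It remains to bound the biases. The Lipschitz case of Lemma 10 gives $|\mathsf b_0(\psi_0)|\le C_\psi\epsilon/n$.

For $j\ge1$, let $E_j=\{x:|F(x)-u_j|\le2\eta\}$. Choose $\delta_0>0$ with $2\sqrt{\delta_0}+\delta_0\le\eta$. If $\delta\le\delta_0$, then $\langle\psi_j,e_{\delta,x}\rangle=0$ for $x\notin E_j$. If $\delta>\delta_0$, then $\sqrt\delta\le\delta/\sqrt{\delta_0}$. Apply (8) with $E=E_j$ and $E=\mathbb R$ respectively, and then (5):
$$|\mathsf b_{K_j}(\psi_j)|\le C|s_j|\Big(\frac{\|\ell_{E_j}\|_2}{\sqrt{nK_j}}+\frac{\epsilon}{n\sqrt{\delta_0}}\Big).$$
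The $E_j$ are disjoint, so $\sum_j\ell_{E_j}\le\ell_{\mathbb R}$ and $\sum_j\|\ell_{E_j}\|_2^2\le2\epsilon^2$. Also $K_j\ge\frac18\log(j+1)$. By Cauchy–Schwarz, the total bias is at most $C\epsilon\sqrt{\Lambda/n}+C_\psi\epsilon/n$. The last term is absorbed for $n\ge n_0(\psi)$. ∎

**Proof of Theorem 2.** Part (a) follows from (4), Theorem 3 with $K=0$, and Lemma 12.

For (b), we have $V_2(\psi^{[k]})^2\le8k$. Theorem 3 with $K=1+\frac18\log k$ gives the upper bound. For the lower bound, combine Lemmas 12 and 13 with $\gamma=1/(2k)$, $L=0$, and $2k-1$ jumps of size $2$. In both constructions $\sum\Delta_j<2k\epsilon$ by Cauchy–Schwarz. So the scores fit in $[0,1]$ when $\epsilon\le1/(2k)$. ∎

**Proof of Theorem 6.** For $q\le2$, use $V_2\le V_q$ and Theorem 3, together with Lemma 12 for $\psi=1$. Theorem 3 also covers $\frac12$-Hölder weights, since they have finite $V_2$.

Let $q>2$, and let $v(u)\in[0,1]$ be the $q$-th power of the $q$-variation of $\psi$ on $[0,u]$. Then $|\psi(u)-\psi(u')|^q\le|v(u)-v(u')|$. The level sets of $\lfloor nv\rfloor$ form at most $n+1$ intervals. On each, replace $\psi$ by one of its values there.

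The resulting function $g$ satisfies $\|\psi-g\|_\infty\le n^{-1/q}$ and $V_q(g)\le1$. It changes value at most $n$ times, so Hölder's inequality gives $V_2(g)\le n^{1/2-1/q}$. Now (4) and Theorem 3 give the upper bound.

For the lower bound, take $k=\lfloor n/\log(n+1)\rfloor$. Theorem 2(b) gives
$$R_n(\psi^{[k]})\ge c\epsilon^2/\log^2(n+1).$$
Divide $\psi^{[k]}$ by $2(2k)^{1/q}$, which bounds both its supremum and its $q$-variation.

Finally, replace each jump of this $\psi^{[k]}$ by a linear ramp of width $\eta=1/(n\log^2n)$. The change in $L^2$ is $O(\log^{-3/2}n)$, so by (4) the last display persists for large $n$. The new weight has $s$-Hölder norm $O(\eta^{-s})$.

For $s<\frac12$, the continuous seminorms $(nR_n)^{1/2}$ are therefore not uniformly bounded on the unit ball of the Hölder space. By the uniform boundedness principle, they are unbounded at a single $\psi$. Add a constant and normalize to obtain $\psi\ge0$ and $\int\psi=1$. This preserves unboundedness, since $R_n(1)\le\epsilon^2/n$. ∎

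### A.7 Proofs of Propositions 4 and 5

**Proof of Proposition 4.** Let the first $n$ of the $n+N$ points be the labeled ones. Draw indices $i_1,\dots,i_n$ independently and uniformly from $\{1,\dots,n+N\}$. Choose a permutation $\sigma$, depending only on these indices, that maps all of them into $\{1,\dots,n\}$.

The array $(Z_{\sigma(i)},W_{\sigma(i)})_{i\le n+N}$ is i.i.d. and independent of the indices. Given this array, its entries at $i_1,\dots,i_n$ are an i.i.d. sample from the pooled empirical law. All of them are labeled, and the $W$-marginal of that law is known. Apply the given estimator to this sample. Its conditional risk for $Q_\psi(F_{n+N})$ is at most $\frac r{n+N}\sum_i(Z_i-W_i)^2$. Take expectations. ∎

**Proof of Proposition 5.** Put $\gamma=1-\beta$. The CVaR of a Bernoulli$(p)$ variable is $\min(p,\gamma)/\gamma$. In both parts we take $Z\le W$. Let $\hat p_Z$ and $\hat p_W$ be the sample frequencies of ones.

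(a) Take $\mathbb P(Z=1)=\gamma$ and $\mathbb P(W=1)=\gamma+\eta$. Both CVaRs equal $1$. By the central limit theorem, the event $\sqrt n(\gamma-\hat p_Z)\in[\frac14,\frac12]$ has probability bounded away from zero. By Chebyshev's inequality, $\sqrt n(\hat p_W-\hat p_Z)\ge\frac12$ with probability tending to one, uniformly in $\eta\ge n^{-1/2}$.

When both events occur, $\hat p_W\ge\gamma$. The correction term then vanishes for every $\lambda$, and the error is at least $1/(4\gamma\sqrt n)$.

(b) Take $\mathbb P(W=1)=\gamma$ and $\mathbb P(Z=1)=\gamma-l/\sqrt n$, for $l=1,\dots,d+1$. Put $\xi_n=\sqrt n(\hat p_W-\gamma)$, whose law does not depend on $l$. Since $\sqrt n(\hat p_W-\hat p_Z)\to l$ in $L^2$,
$$\gamma\sqrt n\,\big(Q_\psi(F_n)-Q_\psi(F)\big)=g_l+o_{L^2}(1),\qquad g_l=\min(\xi_n,l).$$

The Gram matrix of $g_1,\dots,g_{d+1}$ converges to that of the same functions of a nondegenerate Gaussian. These functions are linearly independent. So for large $n$ the smallest eigenvalue is at least some $c'>0$, depending only on $\beta$ and $d$.

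The available corrections form a space $\mathcal V$ of functions of $\xi_n$, of dimension at most $d$. Choose a unit vector $\alpha\in\mathbb R^{d+1}$ with $\sum_l\alpha_lg_l$ orthogonal to $\mathcal V$. Then
$$c'\le\Big\|\sum_l\alpha_lg_l\Big\|_{L^2}^2\le\sum_l\operatorname{dist}(g_l,\mathcal V)^2 .$$
Some $l$ therefore has $\operatorname{dist}(g_l,\mathcal V)^2\ge c'/(d+1)$, which proves the claim. ∎
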